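# The Bandwidth Cost of Alertness in Parameter Estimation: An Asymptotically Sharp Bound and a DREM Estimator that Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimator of the $m$ parameters of a linear regression is alert if it recovers after every parameter jump. We determine what fast recovery costs in *total bandwidth*, the mean rate at which the estimator contracts volume in its state space. For time-invariant linear filters this is minus the sum of the poles. The data are noise-free, bounded and persistently exciting. The estimator is any continuously differentiable system of finite order that has a bounded state and works from a ball of initial conditions. We prove that: (i) forgetting old parameter values at the exponential rate $\lambda\to\infty$ takes total bandwidth at least $[m(m+1)/2-o(1)]\lambda$, provided the overshoot $M$ satisfies $\ln(2+\ln M)=o(\lambda)$; (ii) this constant is attained by a dynamic regressor extension and mixing estimator with a triangular extended regressor; and (iii) alert finite-time convergence, which Ortega et al. obtained with a delay, is impossible with finite total bandwidth.

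## I. Introduction

On-line estimators for a linear regression equation (LRE) are expected to remain *alert*: when the parameters change, the old values should be forgotten quickly. Raising the gain of the gradient estimator does not, in general, make it arbitrarily fast. Faster schemes first pass the data through auxiliary filters, as in Kreisselmeier's regressor extension (KRE) [1] and in dynamic regressor extension and mixing (DREM) [2].

Ortega, Aranovskiy, Pyrkin, Astolfi and Bobtsov [3] enlarged the class of DREM filters to time-varying operators that include KRE. They also compared two estimators with finite-time convergence (FTC). The first is an ordinary differential equation, and it loses the FTC property after a parameter jump. The second keeps the property, but contains a delay; see also [4]. Other FTC designs use non-Lipschitz feedback [5] or resets [6]. This raises the question of how closely a smooth estimator without delays can approach alert FTC, and at what cost.

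We measure the cost by the total bandwidth $B$, which extends the sum of the filter cut-off frequencies to nonlinear, time-varying estimators. It never exceeds the order of the estimator times its Lipschitz constant. Set
$$N:=\frac{m(m+1)}2 .$$
For bounded, noise-free data with persistency of excitation (PE), and for smooth estimators with bounded state that work from a ball of initial conditions, we obtain the following.

**(i)** Forgetting at a large rate $\lambda$ with overshoot $M$ requires
$$B\ge N\lambda-O\big(\ln\lambda+\ln(2+\ln M)\big).$$
Of this, $m\lambda$ erases old parameters. The rest erases information about the *regressor* that every fast estimator is forced to record.

**(ii)** A DREM estimator whose extended regressor has determinant one achieves $B=N\lambda+O(1)$ with $\ln M=O(\lambda\ln\lambda)$. KRE spends $(N+m)\lambda$.

**(iii)** Reaching accuracy $\varepsilon$ a fixed time after each jump requires $B$ of order $\ln(1/\varepsilon)$, which excludes alert FTC. For Lipschitz estimators with a continuous, time-invariant output map, alert FTC is excluded even if the initial state is prescribed.

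The link between erasure and the loss of phase-space volume goes back to Landauer [7], and the term $m\lambda$ is a direct use of that idea. Information dissipation has been studied for the Kalman–Bucy filter [8] and for floating-point simple regression [9]. Estimation entropy [10], [11] is a different quantity, namely the bit rate of a channel feeding an estimator.

The closest lower bounds we know concern the *size* of the memory in streaming regression. They bound either the number of samples needed with a given number of bits in high dimension [12]–[14], or the dimension of an exact continuous summary [15]. They do not determine $B$, since here the order is arbitrary and the states are real numbers. Our main technical contribution is an inequality, with the exact leading constant, for the regressor information that must *flow through* the state.

Section II defines the problem and evaluates KRE. Section III proves the information inequality, and Section IV derives the lower bounds from it. The matching estimator is given in Section V, and open questions in Section VI.

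**Notation.** $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the induced matrix norm. For a vector $z$ we write $z_{<j}:=(z_1,\dots,z_{j-1})$, and similarly $z_{\le j}$, $z_{>j}$, $z_{\ge j}$. Differential entropy and mutual information, in nats, are $h(\cdot)$ and $I(\cdot\,;\cdot)$. The letter $C$ denotes positive constants, possibly different at each occurrence, that depend only on $m$ and on the ratio $\alpha/T$ in (2).

## II. Background Material

Consider the LRE
$$y(t)=\phi^\top(t)\theta(t),\qquad \phi(t),\theta(t)\in\mathbb R^m. \tag{1}$$
The data are *admissible* if $\theta$ is piecewise constant, $\phi$ is piecewise continuous and, for all $t\ge0$,
$$|\theta(t)|\le1,\qquad|\phi(t)|\le 1,\qquad \int_t^{t+T}\phi(s)\phi^\top(s)\,ds\ge\alpha I_m . \tag{2}$$
The constants $T,\alpha>0$ may be known to the designer. Taking traces shows that $\alpha\le\tau:=T/m$. We assume throughout that $\alpha<\tau$.

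### A. Alertness and total bandwidth

An estimator is a system
$$\dot x=f(t,x,\phi,y),\qquad \hat\theta=g(t,x,\phi,y) \tag{3}$$
on an open set $\mathcal X\subseteq\mathbb R^n$, with $f$ and $\partial f/\partial x$ continuous and $g$ Borel. The order $n$ is arbitrary.

**Definition 1.** The estimator is *regular* if there are an open ball $\mathcal X_0$ and a compact set $\mathcal S\subset\mathcal X$ such that, for all admissible data, the solutions starting in $\mathcal X_0$ stay in $\mathcal S$. Its *total bandwidth* is
$$B:=\limsup_{t\to\infty}\ \sup\ \Big[-\frac1t\int_0^t\operatorname{tr}\frac{\partial f}{\partial x}\,ds\Big], \tag{4}$$
where the supremum is taken over these solutions.

By Liouville's formula, $B$ is the worst-case mean rate of volume contraction. If $\|\partial f/\partial x\|\le L$ along the solutions, then $B\le nL$.

**Definition 2.** The following properties are required for all admissible data and all $x(0)\in\mathcal X_0$.

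- The estimator is *$(\varepsilon,T_D)$-alert* if $|\hat\theta(t)-\theta(t)|\le\varepsilon$ whenever $t\ge T_D>0$ and $\theta$ is constant on $(t-T_D,t]$. The case $\varepsilon=0$ is *alert FTC*.
- It *forgets at rate $\lambda$ with overshoot $M\ge1$* if $|\hat\theta(t)-\theta(t)|\le Me^{-\lambda(t-t_0)}$ whenever $t>t_0\ge0$ and $\theta$ is constant on $(t_0,t]$.

With delays, alert FTC is achievable. For instance, one may apply the identity of [3, Section V-B] after a finite-window regressor extension.

### B. The bandwidth of KRE

For $\lambda T\ge1$, consider KRE followed by mixing:
$$\dot\Omega=-\lambda\Omega+\phi\phi^\top,\qquad \dot Z=-\lambda Z+\phi y,\qquad \hat\theta=\frac{\operatorname{adj}\{\Omega\}Z}{\det\Omega}. \tag{5}$$
Here $\Omega$ is symmetric and $(\Omega(0),Z(0))$ lies in a small ball around $(I_m,0)$.

The state is bounded uniformly in $\lambda$, and (2) gives $\Omega(t)\ge e^{-\lambda T}\min\{\alpha,\frac12\}I_m$. While $\theta$ is constant, $Z-\Omega\theta$ decays as $e^{-\lambda t}$. Hence (5) is regular and forgets at rate $\lambda$, with
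$$M\le M_0e^{\lambda T},\qquad B=(N+m)\lambda, \tag{6}$$
where $M_0$ does not depend on $\lambda$.

**Remark 1.** If the whole signal $\phi(\cdot)$ is known in advance, $\Omega(t)$ can be built into $g$. Only $Z$ remains as a state, and $B=m\lambda$.

### C. Facts from information theory

Besides the chain rule and the data-processing inequality [16], we use the following.

**F1** Conditioning does not increase entropy, and $h(A)\le-\mathbb E\ln q(A)$ for every probability density $q$. In particular, a variable confined to a set of volume $v$ has entropy at most $\ln v$.

**F2** If $\Psi(\cdot,W)$ is a diffeomorphism on an open set that contains $A$ almost surely, then
$$h(\Psi(A,W)\mid W)=h(A\mid W)+\mathbb E\ln|\det \partial\Psi/\partial A|,$$
provided the two terms on the right are finite.

**F3** If $A$ and $A'$ are independent given $W$, then $I(X;A\mid W)\le I(X;A\mid A',W)$. Indeed, the right side equals $I(X,A';A\mid W)$.

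By F1 and the chain rule, a lower bound on the joint entropy of a bounded vector gives two-sided bounds on the entropy of any of its coordinates given any of the others.

## III. An Information Inequality for the LRE

In this section we show that a recursion that locates $\theta$ accurately from few samples must absorb a definite amount of information about the regressors.

### A. A planar entropy inequality

The first result is an entropy form of the fact that two points determine a line. Its proof uses a conditionally independent copy. This device is familiar from entropic sumset and sum-product estimates [17], [18], and it was applied to regression in [14].

**Proposition 1.** Let $a,b,\sigma$ be bounded real random variables with $|a|\le1$, and let $W$ be a random vector with $h(a,b,\sigma\mid W)>-\infty$. Put $w:=b+\sigma a$ and $H:=h(a\mid\sigma,w,W)$. Then
$$H+h(\sigma\mid a,b,W)\le h(b\mid a,W)+3+\ln(3-H). \tag{7}$$

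*Proof.* The map $(a,b,\sigma)\mapsto(a,w,\sigma)$ has unit Jacobian. Hence all entropies in (7) are finite, and $H\le\ln2$.

Let $a'$ be a conditionally independent copy of $a$ given $(\sigma,w,W)$. Set $b':=w-\sigma a'$ and $d:=a-a'$. Then $(a',b',W)$ has the same law as $(a,b,W)$, and $d\ne0$ almost surely. Moreover,
$$h(d)\ge h(a\mid a',\sigma,w,W)=H.$$

Let $\ell:=\mathbb E\ln(2/|d|)\ge0$. For $\kappa\in(0,1]$, apply F1 with the density $\frac\kappa4(|d|/2)^{\kappa-1}$ on $[-2,2]$ to get
$$h(d)\le\ln(4/\kappa)-(1-\kappa)\ell .$$
The choice $\kappa=\frac12$ shows that $\ell\le2\ln8-2H<\infty$. The choice $\kappa=1/(1+\ell)$ then gives
$$h(d)-\mathbb E\ln|d|\le\ln[2e(1+\ell)]\le3+\ln(3-H). \tag{8}$$

On $\{a\ne a'\}$, the map $(\sigma,w,a,a')\mapsto(a,b,a',b')$ is a diffeomorphism whose Jacobian determinant has modulus $|d|$. By F2,
$$\begin{aligned}h(a,b,a',b'\mid W)&=h(\sigma,w,a\mid W)+H+\mathbb E\ln|d|\\&=h(a,b\mid W)+h(\sigma\mid a,b,W)+H+\mathbb E\ln|d|.\end{aligned}$$
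On the other hand, the chain rule and F1 give
$$\begin{aligned}h(a,b,a',b'\mid W)&\le h(a,b\mid W)+h(a'\mid a)+h(b'\mid a',W)\\&\le h(a,b\mid W)+h(d)+h(b\mid a,W).\end{aligned}$$
Comparing the last two displays and using (8) yields (7). ∎

### B. A family of random regressors

Let $\iota_k$ be the column of $I_m$ whose index is congruent to $k$ modulo $m$. Fix a smooth, $\tau$-periodic function $\beta$ with values in $[0,1]$ that vanishes near the multiples of $\tau$ and satisfies $\int_0^\tau\beta^2\ge(\alpha+\tau)/2$. Fix also
$$\eta:=\min\Big\{\frac1{8m},\frac{\tau-\alpha}{8T}\Big\}.$$
Let $v_1,v_2,\dots$ be independent, with $v_k$ uniform on the ball of radius $\eta$ centred at $(1-\eta)\iota_k$. Define
$$\phi(t):=\beta(t)v_k,\qquad t\in[(k-1)\tau,k\tau]. \tag{9}$$

Every realization of (9) satisfies the conditions on $\phi$ in (2). Indeed, $|v_k|\le1$. With $\iota_k$ in place of $v_k$, the integral in (2) would equal $(\int_0^\tau\beta^2)I_m$. Since $|v_k-\iota_k|\le2\eta$, the actual integral differs from this by at most $4\eta T\le(\tau-\alpha)/2$ in norm.

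Each matrix $[v_{k+1}\cdots v_{k+m}]$ is within $2\eta\sqrt m\le\frac14$ of a permutation matrix. Its singular values therefore lie in $[\frac12,2]$.

### C. The regressor information absorbed by an estimator

**Proposition 2.** Let $\theta$ be uniform on the unit ball and independent of the $v_k$, and put $U_k:=(v_k,v_k^\top\theta)$. Consider a recursion
$$X_k=F_k(X_{k-1},U_k),\qquad k=1,\dots,K,$$
where the $F_k$ are Borel, $X_0$ is independent of $(\theta,v_1,v_2,\dots)$, and each $I(X_k;\theta,v_k)$ is finite. Assume that some function $\hat\theta$ of $X_K$ satisfies $|\hat\theta-\theta|\le\varepsilon$ almost surely, where $0<\varepsilon\le1$. Then
$$I(X_K;\theta)+\sum_{k=1}^KI(X_k;v_k\mid\theta)\ \ge\ \Gamma(\varepsilon,K), \tag{10}$$
where
$$\Gamma(\varepsilon,K):=N\ln\frac1\varepsilon-K\Big[(m-1)\ln\ln\frac e\varepsilon+C\Big].$$

*Proof.* For $0\le j\le m-1$ define
$$P_j(k):=I(X_k;\theta\mid U_{k+1},\dots,U_{k+j}).$$
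This is what the state knows about $\theta$ beyond what the next $j$ samples would reveal. Samples with index above $K$ are used only in the analysis; conditioning on such measurements also appears in [14]. Note that $P_j(0)=0$.

*Step 1: coordinates.* Fix $k\in\{1,\dots,K\}$, write $X:=X_k$, and set
$$V:=[v_{k+1}\cdots v_{k+m}],\qquad z:=V^\top\theta,\qquad s:=V^{-1}v_k .$$
Then $v_k^\top\theta=s^\top z$ and $U_{k+i}=(v_{k+i},z_i)$. The columns of $V$ are independent of each other and of $(X,\theta,v_k)$, so
$$P_j(k)=I(X;\theta\mid V,z_{\le j}).$$

Given $V$, the vectors $z$ and $s$ are independent and uniform on ellipsoids, with
$$|z_i|\le1,\qquad|s|\le2,\qquad h(z\mid V)\ge-C,\qquad h(s\mid V)\ge-C. \tag{11}$$
Also, $s-\iota_m=V^{-1}(v_k-v_{k+m})$ has norm at most $4\eta$. Hence $s_m\ge\frac12$.

*Step 2: terminal values.* Take $k=K$. Given $(X,V)$, each $z_i$ lies in an interval of length $2\varepsilon$. By (11) and F1,
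$$P_j(K)=h(z_{>j}\mid V,z_{\le j})-h(z_{>j}\mid V,z_{\le j},X)\ge(m-j)\ln\frac1\varepsilon-C. \tag{12}$$

*Step 3: one sample.* We claim that, for $1\le j\le m-1$,
$$P_j(k)\le P_j(k-1)+c_{k,j}+\ln[1+P_j(k-1)]+C, \tag{13}$$
where $c_{k,j}:=I(X;s_j\mid\theta,V,s_{>j})$. To prove this, put
$$W:=(V,z_{<j},s_{>j}),\quad a:=z_j,\quad b:=\sum_{i>j}s_iz_i,\quad\sigma:=s_j,\quad w:=b+\sigma a .$$

Adding $s_{>j}$ to the conditioning and using F3,
$$P_j(k)\le I(X;\theta\mid a,W). \tag{14}$$

Next, $s_{<j}$ is independent of $\theta$ given $(\sigma,w,W)$. Since $v_k^\top\theta=w+\sum_{i<j}s_iz_i$, knowing $(s_{<j},\sigma,w,W)$ is equivalent to knowing $(V,U_k,\dots,U_{k+j-1})$. Given the latter, $X$ is a function of $X_{k-1}$. Thus F3 and data processing give
$$I(X;\theta\mid\sigma,w,W)\le I(X_{k-1};\theta\mid V,U_k,\dots,U_{k+j-1})=P_j(k-1). \tag{15}$$

We connect (14) and (15) through Proposition 1. By independence, F1, F2 and (11),
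$$h(a,b,\sigma\mid W)\ge h(z_j\mid V,z_{<j})+h(z_m\mid V,z_{<m})+\mathbb E\ln s_m+h(s_j\mid V,s_{>j})\ge-C.$$
Consequently, the three entropies
$$h(a\mid\sigma,w,W),\qquad h(\sigma\mid a,b,W),\qquad h(b\mid a,W) \tag{16}$$
lie in $[-C,C]$. Furthermore,
$$h(a,b,\sigma\mid W,X)\ge-C-I(X;\theta,v_k)>-\infty.$$

Proposition 1 therefore applies with $(W,X)$ as the conditioning variable. By (15), the corresponding $H$ satisfies
$$H=h(a\mid\sigma,w,W)-I(X;a\mid\sigma,w,W)\ge-C-P_j(k-1).$$
Write each entropy in (7) as the matching entropy in (16) minus a mutual information with $X$. This gives
$$I(X;b\mid a,W)\le I(X;a\mid\sigma,w,W)+I(X;\sigma\mid a,b,W)+\ln[1+P_j(k-1)]+C. \tag{17}$$

The variables $\sigma$ and $\theta$ are independent given $(a,b,W)$. Two applications of F3 yield
$$I(X;\theta\mid a,b,W)\le I(X;\theta\mid a,\sigma,w,W),\qquad I(X;\sigma\mid a,b,W)\le c_{k,j}.$$
Add the first inequality to (17) and substitute the second. Since $a$ and $b$ are functions of $(\theta,W)$, the chain rule gives
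$$I(X;\theta\mid a,W)\le I(X;\theta\mid\sigma,w,W)+c_{k,j}+\ln[1+P_j(k-1)]+C.$$
Together with (14) and (15), this proves (13).

*Step 4: summation.* Fix $j\ge1$. Let $k_j\le K$ be the first index at which $P_j$ is at least the right side of (12). Before that index, $P_j\le m\ln(1/\varepsilon)$. Summing (13) over $k\le k_j$, and using $c_{k,j}\ge0$, we get
$$\sum_{k=1}^Kc_{k,j}\ge(m-j)\ln\frac1\varepsilon-K\Big[\ln\ln\frac e\varepsilon+C\Big]. \tag{18}$$

Different values of $j$ are charged to different coordinates of $s$. Indeed, by the chain rule,
$$\sum_{j=1}^{m-1}c_{k,j}\le I(X_k;s\mid\theta,V)=I(X_k;v_k\mid\theta).$$
Now sum (18) over $j=1,\dots,m-1$ and add (12) with $j=0$. Since $\sum_{j=0}^{m-1}(m-j)=N$, we obtain (10). ∎

## IV. Lower Bounds for Alert Estimators

A flow is invertible, so the information counted in (10) keeps occupying volume until it is contracted. Since the state is bounded, this gives a lower bound on $B$.

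### A. The bandwidth inequality

**Proposition 3.** Consider a regular estimator (3) of any order.

- If it is $(\varepsilon,T_D)$-alert with $0<\varepsilon\le1$, then
$$B\ge\frac{N\ln(1/\varepsilon)}{T_D+\tau}-\frac{(m-1)\ln\ln(e/\varepsilon)+C}{\tau}. \tag{19}$$
- If it forgets at rate $\lambda\ge1/\tau$ with overshoot $M$, then
$$B\ge N\lambda-\frac{(m-1)\ln[(1+\lambda\tau)(2+\ln M)]+C}{\tau}. \tag{20}$$
- If it has alert FTC, then $B=\infty$. In particular, no regular estimator with time-invariant $f$ has alert FTC.

*Proof.* Suppose first that the estimator is $(\varepsilon,K\tau)$-alert for an integer $K\ge1$. Draw $x(0)$ uniformly from $\mathcal X_0$ and use the regressor (9). On each block $((l-1)K\tau,lK\tau]$, $l\ge1$, let $\theta$ be constant and uniform on the unit ball. All these choices are independent, and the resulting data are admissible.

On a finite horizon, $\operatorname{tr}\partial f/\partial x$ is bounded along the solutions. By Liouville's formula and F2, the entropy of $x(t)$ given all the data is finite. Also $h(x(t))\le\ln\operatorname{vol}\mathcal S$. Hence all entropies and mutual informations below are finite.

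Consider one block, with parameter $\theta$. Renumber its regressor values from $1$, which only permutes the coordinate axes cyclically. Let $X_0,\dots,X_K$ be the states at the multiples of $\tau$ in this block. The vector $v_k$ is independent of $(X_{k-1},\theta)$. Given $(\theta,v_k)$, the map $X_{k-1}\mapsto X_k$ is a flow map. Therefore
$$\begin{aligned}h(X_k\mid\theta)&=I(X_k;v_k\mid\theta)+h(X_k\mid\theta,v_k)\\&=I(X_k;v_k\mid\theta)+h(X_{k-1}\mid\theta)+\mathbb E\int\operatorname{tr}\frac{\partial f}{\partial x}\,dt,\end{aligned}$$
where the integral is over the $k$-th sampling interval. Sum over $k$, and use $h(X_0\mid\theta)=h(X_0)$, to get
$$h(X_K)-h(X_0)=I(X_K;\theta)+\sum_{k=1}^KI(X_k;v_k\mid\theta)+\mathbb E\int_{\rm block}\operatorname{tr}\frac{\partial f}{\partial x}\,dt .$$

At the end of the block $\phi$ and $y$ vanish. The estimate is then a function of $X_K$, and it is within $\varepsilon$ of $\theta$. Thus Proposition 2 applies. Summing over $J$ blocks gives
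$$J\,\Gamma(\varepsilon,K)\le\ln\frac{\operatorname{vol}\mathcal S}{\operatorname{vol}\mathcal X_0}-\mathbb E\int_0^{JK\tau}\operatorname{tr}\frac{\partial f}{\partial x}\,dt. \tag{21}$$
Dividing by $JK\tau$ and letting $J\to\infty$,
$$B\ge\frac{\Gamma(\varepsilon,K)}{K\tau}. \tag{22}$$

For (19), take $K=\lceil T_D/\tau\rceil$.

For (20), take $K=\lceil1+\ln M\rceil$ and $\varepsilon=Me^{-\lambda K\tau}\le1$. Then
$$\frac{\ln(1/\varepsilon)}K\ge\lambda\tau-1,\qquad \ln\frac e\varepsilon\le(1+\lambda\tau)(2+\ln M),$$
and (22) gives the claim.

Finally, alert FTC implies (19) for every $\varepsilon\in(0,1]$, so $B=\infty$. If $f$ is time-invariant, $B$ is finite by compactness. ∎

**Remark 2.** The proof remains valid for any smaller $\eta>0$, with $C$ depending also on $\eta$. The regressors (9) are then smooth and arbitrarily close to one known periodic signal. In view of Remark 1, any such uncertainty raises the leading cost from $m\lambda$ to $N\lambda$.

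**Remark 3.** The bound (20) is informative only for large $\lambda T$, and the inequality $B\ge N\lambda$ can fail at slow rates. The gradient estimator with a small gain $\gamma$ has $B\le\gamma$. Its transition matrix over one window has norm at most $1-\gamma\alpha+O(\gamma^2T^2)$. Hence $B/\lambda\le T/\alpha+o(1)$ as $\gamma\to0$. This is less than $N$ when $m\ge2$ and $\alpha$ is close to $\tau$.

**Remark 4.** Consider a discrete-time estimator
$$x(k)=F(k,x(k-1),\phi(k),y(k)),\qquad\hat\theta(k)=g(k,x(k)),$$
with $F$ continuous and injective in $x$, and with $\partial F/\partial x$ continuous and nonsingular. Replace the integrals in (2) and (4) by sums and the trace by $\ln|\det\partial F/\partial x|$, and assume $\alpha<\lfloor T/m\rfloor$. The same proof, with $\phi(k)=v_k$ and $\eta$ small enough, gives Proposition 3 with $\tau=1$ and $C=C(m,T,\alpha)$. A delay line escapes this bound because its Jacobian is singular.

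### B. Estimators with a prescribed initial state

The FTC schemes of [3] rely on one particular initialization. The next result shows that prescribing the initial state does not remove the obstruction.

**Proposition 4.** Let $\mathcal X=\mathbb R^n$, and let $g$ be continuous and independent of $t$. Assume that, from a *single* initial state $x^0$, the estimator is $(\varepsilon,T_D)$-alert with $0<\varepsilon\le\frac12$, and that $|x(t)|\le R$ for all admissible data. Assume also that $\|\partial f/\partial x\|\le L$ for $t\ge0$, $|x|\le R+1$ and $|\phi|,|y|\le1$.

Then (19) holds with $2nL$ in place of $B$ and $2\varepsilon$ in place of $\varepsilon$. In particular, such an estimator cannot have alert FTC.

*Proof.* By uniform continuity there is $\rho\in(0,1)$ such that $|g(x,0,0)-g(x',0,0)|\le\varepsilon$ whenever $|x|\le R$ and $|x-x'|\le\rho$.

Fix $J$ and put $K=\lceil T_D/\tau\rceil$. Let $\mathcal X_0$ be the ball of radius $\rho e^{-LJK\tau}$ around $x^0$. By Gronwall's inequality, on $[0,JK\tau]$ the solutions from $\mathcal X_0$ stay within $\rho$ of the solution from $x^0$. They thus remain in $\mathcal S:=\{|x|\le R+1\}$, and they give accuracy $2\varepsilon$ at the end of each block.

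The derivation of (21) used nothing else. Hence
$$J\,\Gamma(2\varepsilon,K)\le n\ln\frac{R+1}\rho+2nLJK\tau .$$
Divide by $JK\tau$ and let $J\to\infty$. The last claim follows on letting $\varepsilon\to0$. ∎

**Remark 5.** The delay in [3, Section V-B] therefore cannot be replaced by any finite-order system of this kind. For fixed $T_D>T$, the logarithmic dependence on $\varepsilon$ in (19) is also of the right order. By (6), KRE is $(\varepsilon,T_D)$-alert for small $\varepsilon$ with
$$B=nL=\frac{(N+m)\ln(M_0/\varepsilon)}{T_D-T}.$$

## V. A DREM Estimator with Asymptotically Minimal Bandwidth

KRE exceeds the leading term of (20) by $m\lambda$. The excess is spent on the scale factors of its $m$ equations, which do not affect their solution. We remove it by normalizing the equations and letting the scale factors evolve slowly.

Put $\xi_1:=\operatorname{col}(\phi,y)$. For $i=1,\dots,m$, split $\xi_i=\operatorname{col}(\chi_i,\omega_i)$ with $\chi_i\in\mathbb R$, and define
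$$\xi_{i+1}:=\omega_i-\chi_ir_i,\qquad\dot r_i=\frac\gamma{p_i}\chi_i\xi_{i+1},\qquad\dot p_i=\frac{\chi_i^2-p_i}T, \tag{23}$$
where $r_i\in\mathbb R^{m+1-i}$ and $p_i>0$. Let $[\Phi\ \ Y]$ be the $m\times(m+1)$ matrix whose $i$-th row is $(0,\dots,0,1,r_i^\top)$. Then $\det\Phi\equiv1$, and mixing gives the estimate directly:
$$\hat\theta:=\operatorname{adj}\{\Phi\}Y. \tag{24}$$

The structure (23) is a continuous-time form of the adaptive Gram–Schmidt, or escalator, filter [19] with power normalization [20]. What we add is the worst-case analysis showing that it meets the lower bound.

**Proposition 5.** Let $\lambda T\ge1$ and $\gamma:=\lambda+1/T$. Let $\mathcal X_0$ be the ball of radius $\frac12$ centred at $r_i=0$, $p_i=1$. The estimator (23), (24) is regular and forgets at rate $\lambda$, with
$$\ln M\le C\lambda T\ln(1+\lambda T),\qquad B=N\lambda+\frac{N+m}T. \tag{25}$$

*Proof.* Rescale time so that $T=1$. Then $\gamma\ge2$. We write $Q$ for any bound of the form $\gamma^C$, which may change from line to line. Let $\psi_i$ be $\xi_i$ without its last entry, so that $\psi_1=\phi$.

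*Step 1: boundedness.* We prove by induction on $i\le m$ that, for all $t\ge0$,
$$|\xi_i(t)|\le Q,\qquad\int_t^{t+1}\psi_i\psi_i^\top ds\ge Q^{-1}I, \tag{26}$$
and
$$Q^{-1}\le p_i(t)\le Q,\qquad|r_i(t)|\le Q. \tag{27}$$
For $i=1$, (26) follows from (2).

Assume (26) for some $i$. Then $p_i\le Q$. Also $p_i(t)\ge p_i(0)/e$ for $t\le1$, and
$$p_i(t)\ge e^{-1}\int_{t-1}^t\chi_i^2\,ds\ge Q^{-1}\qquad\text{for }t\ge1.$$
The gain $G_i:=\gamma/p_i$ thus lies between $Q^{-1}$ and $Q$. In the equation
$$\dot r_i=-G_i\chi_i^2r_i+G_i\chi_i\omega_i,$$
the forcing term is bounded by $Q$, and $G_i\chi_i^2\ge0$ has integral at least $Q^{-1}$ on every unit interval. Hence $|r_i|\le1+Q\sum_{l\ge0}e^{-l/Q}\le1+Q(1+Q)$. This proves (27) and bounds $\xi_{i+1}$.

For $i<m$, it remains to show that $\psi_{i+1}$ is PE. We use the standard output-injection argument [21]. Take a unit vector $\nu\in\mathbb R^{m-i}$, and set $\zeta:=\nu^\top\psi_{i+1}$ and $\mu:=\operatorname{col}(\nu,0)^\top r_i$. Then $\dot\mu=G_i\chi_i\zeta$. With $\|\cdot\|_2$ the norm of $\mathcal L_2[t,t+1]$, it follows that
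$$|\mu(s)-\mu(t)|\le Q\|\zeta\|_2\qquad\text{for }s\in[t,t+1].$$
By (23),
$$\operatorname{col}(-\mu(t),\nu)^\top\psi_i(s)=\zeta(s)+[\mu(s)-\mu(t)]\chi_i(s).$$
The constant vector on the left has norm at least one. By (26), the left side has $\mathcal L_2$ norm at least $Q^{-1}$, while the right side has norm at most $Q\|\zeta\|_2$. This gives (26) for $i+1$ and completes the induction. By (27), the estimator is regular.

*Step 2: bandwidth.* The last equation of (23) gives $\chi_i^2/p_i=1+\frac d{dt}\ln p_i$. Therefore
$$\int_s^tG_i\chi_i^2=\gamma(t-s)+\gamma\ln\frac{p_i(t)}{p_i(s)}. \tag{28}$$
Since $\xi_i$ depends only on the data and on $r_1,\dots,r_{i-1}$,
$$-\operatorname{tr}\frac{\partial f}{\partial x}=\sum_{i=1}^m\big[(m+1-i)G_i\chi_i^2+1\big].$$
By (27) and (28), the time average of this expression tends uniformly to $N\gamma+m=N\lambda+N+m$.

*Step 3: forgetting.* Let $\theta$ be constant on $(t_0,t]$. Put $\delta:=\Phi\theta-Y$ and $\vartheta_i:=\operatorname{col}(\theta_i,\dots,\theta_m,-1)$, with $\vartheta_{m+1}=-1$. Then $\delta_i=\theta_i+r_i^\top\vartheta_{i+1}$. From (1) and (23),
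$$\xi_1^\top\vartheta_1=0,\qquad\xi_{i+1}^\top\vartheta_{i+1}=\xi_i^\top\vartheta_i-\chi_i\delta_i .$$
Hence
$$\dot\delta_i=-G_i\chi_i^2\delta_i-G_i\chi_i\sum_{l<i}\chi_l\delta_l,\qquad|\delta_i(t_0^+)|\le Q .$$

By (27) and (28), the transition function of the $i$-th scalar equation from time $s$ to time $t$ is at most $Q^\gamma e^{-\gamma(t-s)}$. Variation of constants and induction on $i$ give
$$|\delta_i(t)|\le Q^\gamma(1+t-t_0)^{i-1}e^{-\gamma(t-t_0)}.$$
Finally, $\hat\theta-\theta=-\operatorname{adj}\{\Phi\}\delta$ with $\|\operatorname{adj}\{\Phi\}\|\le Q$, and $(1+s)^{m-1}\le Ce^s$ for $s\ge0$. Therefore
$$|\hat\theta(t)-\theta|\le\gamma^{C\gamma}e^{-\lambda(t-t_0)}.$$
Undoing the time scaling gives (25). ∎

**Remark 6.** Let $B^\star(\lambda)$ be the infimum of $B$ over all regular estimators that forget at rate $\lambda$ with $\ln M\le(\lambda T)^2$. Propositions 3 and 5 show that, for all sufficiently large $\lambda T$,
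$$\frac{m(m+1)}2\lambda-\frac CT\ln(\lambda T)\ \le\ B^\star(\lambda)\ \le\ \frac{m(m+1)}2\lambda+\frac{m(m+3)}{2T}.$$
In this class, the bandwidth of KRE can thus be reduced asymptotically by the factor $(m+3)/(m+1)$, and by no more.

An overshoot at least exponential in $\lambda T$ has to be allowed when $m\ge2$. With $v_k=\iota_k$ in (9), the parameters $\pm\iota_m$ generate the same data up to time $(m-1)\tau$. This forces $M\ge e^{\lambda(m-1)\tau}$.

**Remark 7.** Let $\chi:=\operatorname{col}(\chi_i)$ and $G:=\operatorname{diag}\{G_i\}$, and let $\Lambda$ be the lower triangular part of $\chi\chi^\top$, including the diagonal. Then (23) reads
$$\tfrac d{dt}[\Phi\ \ Y]=-G\Lambda\,[\Phi\ \ Y]+G\chi\,[\phi^\top\ \ y].$$
The coefficients do not depend on $y$. This is a regressor extension by a stable, linear time-varying operator in the sense of [3, Section II-B], started from a nonzero state.

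## VI. Future Work

The bounds in Remark 6 differ by a logarithmic term. We do not know whether this term, or the dependence of (20) on $\ln(2+\ln M)$, is necessary. Both come from the last term of (7). The value of $B^\star$ at moderate rates, between the regimes of Remarks 3 and 6, is also open, as is the best constant in Proposition 4.

The matching estimator has been given only in continuous time, and it is optimized only for total bandwidth. We have not studied its noise sensitivity, and we do not claim element-wise monotonicity of its errors. It would be useful to know whether these further requirements increase the constant $m(m+1)/2$.
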